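\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Leb}{\mathcal{L}^n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{On critical exponents for the $\Phi_{lsc}$-subdifferentiability of $C^{1,\alpha}$ functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A lower semicontinuous quadratically minorized function on a Hilbert space is known to have a $\Phi_{lsc}$-subgradient at every point around which it is $C^{1,1}$. To measure how badly this can fail for $C^{1,\alpha}$ functions, we ask whether all points of $\Phi_{lsc}$-subdifferentiability can lie on countably many $C^{1,\beta}$ surfaces, where $0<\alpha,\beta<1$. In an infinite dimensional Hilbert space, for surfaces of any fixed finite positive codimension, this is possible if and only if $(1+\alpha)(1+\beta)\le 2$. In $\R^n$, for surfaces of dimension $1\le d<n$, it is possible when $\alpha<\frac dn\cdot\frac{1-\beta}{1+\beta}$ and impossible when $\alpha>\frac dn\cdot\frac{1-\beta}{1+\beta}$. The case of equality in $\R^n$ is left open. As an application, the same exponent is critical for the Monge--Amp\`ere measure of a locally $C^{1,\alpha}$ convex function to charge a $d$-dimensional $C^{1,\beta}$ surface.

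\medskip
\noindent\textbf{Mathematics Subject Classification (2020) 49J52; 52A01; 26B25; 35J96}
\end{abstract}

\section{Introduction}

Abstract convexity \cite{PR,Rub} studies a nonconvex function through its minorants from a fixed elementary class. On a real Hilbert space $X$ a natural choice is
\begin{equation}\tag{$*$}
\Phi_{lsc}:=\{x\mapsto -a\|x\|^2+\ip vx+c\ :\ a\ge0,\ v\in X,\ c\in\R\}.
\end{equation}
A function $f$ is $\Phi_{lsc}$-subdifferentiable at $x$ when one of its minorants from this class agrees with it at $x$. We write $S(f)$ for the set of such points.

Syga \cite{Syga} proved that, for lower semicontinuous quadratically minorized functions, a local $\Phi_{lsc}$-subgradient always yields a global one. She deduced that $S(f)$ contains every point around which $f$ is $C^{1,1}$ (\cite{Syga}, Proposition 3.8). She also noted that the $C^{1,1/2}$ function $-|x|^{3/2}$ has no $\Phi_{lsc}$-subgradient at $0$. Our subject is how much of her result remains true when the gradient is only H\"older continuous.

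For the functions just mentioned, $S(f)$ is the domain of the proximal subdifferential. It is therefore dense in the domain of $f$, but it is known that it can be small. On the real line, Clarke, Ledyaev and Wolenski \cite{CLW} gave a $C^1$ function for which it is small in measure and in category. Benoist \cite{Ben} and Borwein, Girgensohn and Wang \cite{BGW} gave Lipschitz functions for which it is countable. For a $C^{1,\alpha}$ function on $\R^n$, the usual contact set argument shows that an $\alpha$-H\"older map sends a part of $S(f)$ onto a ball. Hence $S(f)$ cannot lie on countably many $d$-dimensional Lipschitz surfaces if $n\alpha>d$. This count ignores any further smoothness of the surfaces, and it says nothing about hypersurfaces in infinite dimensions. We use the following notion of smallness, which makes sense in every dimension.

\begin{definition}\label{small}
Let $0<\beta<1$ and let $\ell$ be an integer with $1\le \ell<\dim X$. A \emph{$C^{1,\beta}$ surface of codimension $\ell$} is a set
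\[
\Gamma=\{y+w(y)\ :\ y\in Y\},
\]
where $Y\subset X$ is a closed subspace of codimension $\ell$ and $w:Y\to Y^\perp$ has a $\beta$-H\"older Fr\'echet derivative. A set is \emph{$(\ell,\beta)$-small} if it can be covered by countably many such surfaces.
\end{definition}

The subspace $Y$ and the H\"older constant may vary from one surface of the cover to another.

Our main results give the critical exponents at which $S(f)$ can become small. If $\dim X=\infty$, then a bounded $C^{1,\alpha}$ function with $(\ell,\beta)$-small $S(f)$ exists if and only if
\begin{equation}\tag{$**$}\label{crit}
(1+\alpha)(1+\beta)\le2
\end{equation}
(Theorem \ref{main-inf}). For instance, a function as regular as $-|x|^{3/2}$ can lack $\Phi_{lsc}$-subgradients everywhere outside countably many $C^{1,1/3}$ hypersurfaces, and $1/3$ cannot be increased. In $\R^n$, for surfaces of dimension $d=n-\ell$, the critical value of $\alpha$ is
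\[
\frac dn\cdot\frac{1-\beta}{1+\beta}
\]
(Theorem \ref{main-fin}). Thus a $d$-dimensional $C^{1,\beta}$ surface enters the count above as if its dimension were $d(1-\beta)/(1+\beta)$. In finite dimensions we do not decide what happens at the critical value itself. We know of no earlier determination of either threshold.

Several ingredients of the proofs are classical. The lower bound in Hilbert space is a quantitative version of the construction of convex functions with corners along a prescribed hypersurface, found in Zaj\'\i\v cek's work \cite{Zaj}. The examples are lacunary series of Weierstrass type. In $\R^n$ the covering surfaces come from maps with zero derivative on a fractal set, in the spirit of Whitney \cite{Whi}. The factor $d/n$ in the lower bound needs a further argument, which packs many disjoint gradient images of one contact set into a single box.

Section 2 fixes the notation and states the results that we quote. Section 3 contains the lower bounds, first in an arbitrary Hilbert space (Proposition \ref{low-inf}) and then in $\R^n$ (Proposition \ref{low-fin}). The matching examples are built in Section 4 (Propositions \ref{ex-inf} and \ref{ex-fin}). In Section 5 we combine these results and apply them to Monge--Amp\`ere measures (Theorem \ref{main-ma}).

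\section{$\Phi_{lsc}$-subdifferential: notation and tools}

From now on $X$ is a real Hilbert space, identified with its dual, and
\[
0<\alpha,\beta<1,\qquad \tau:=\frac{1-\beta}{1+\beta}.
\]
Since $1+\tau=2/(1+\beta)$, condition \eqref{crit} is the same as $\alpha\le\tau$.

A function $h$ is $C^{1,\gamma}$ on an open set $U$ if it is finite and Fr\'echet differentiable there and $\nabla h$ is $\gamma$-H\"older on $U$. When no set is named, $U$ is the whole space. If $U$ is convex and $L$ is a H\"older constant of $\nabla h$, then
\begin{equation}\label{taylor}
|h(x)-h(z)-\ip{\nabla h(z)}{x-z}|\le L\|x-z\|^{1+\gamma}\qquad\forall\ x,z\in U.
\end{equation}

\begin{definition}[\cite{Syga}]
A function $f:X\to\R\cup\{+\infty\}$, not identically $+\infty$, is \emph{$\Phi_{lsc}$-convex} if it is the supremum of a nonempty subfamily of $\Phi_{lsc}$. A pair $(a,v)\in[0,\infty)\times X$ is a \emph{$\Phi_{lsc}$-subgradient} of $f$ at $x\in\operatorname{dom}f$ if $x$ is a global minimizer of $f+a\|\cdot\|^2-\ip v\cdot$. These pairs form the set $\partial_{lsc}f(x)$, and
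\[
S(f):=\{x\in\operatorname{dom}f\ :\ \partial_{lsc}f(x)\ne\emptyset\}.
\]
\end{definition}

Every continuous bounded function is $\Phi_{lsc}$-convex (\cite{Syga}, Proposition 2.2). Recall that $v$ is a \emph{proximal subgradient} of $f$ at $x\in\operatorname{dom}f$ if, for some $C$ and all $y$ near $x$,
\[
f(y)\ge f(x)+\ip v{y-x}-C\|y-x\|^2 .
\]
We use the globalization property in the following form.

\begin{proposition}[\cite{Syga}, Propositions 3.5 and 3.12]\label{glob}
If $f$ is $\Phi_{lsc}$-convex, then $S(f)$ is the set of points at which $f$ has a proximal subgradient.
\end{proposition}

\begin{theorem}[\cite{CLSW}, Chapter 1, Theorem 3.1]\label{dens}
A lower semicontinuous function $X\to\R\cup\{+\infty\}$ has proximal subgradients on a dense subset of its domain.
\end{theorem}

Let $\Leb$ be Lebesgue measure. The \emph{Monge--Amp\`ere measure} of a convex function $u:\R^n\to\R$ is $\mu_u(E):=\Leb(\partial u(E))$, where $\partial u$ is the subdifferential of convex analysis.

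\begin{proposition}[\cite{Fig}, Chapter 2]\label{mono}
If $u,g:\R^n\to\R$ are convex, then $\mu_{u+g}(E)\ge\mu_u(E)$ for every Borel set $E$.
\end{proposition}

Points of $\R^n=\R^d\times\R^\ell$ are written $x=(x',x'')$. The next statement is Whitney's extension theorem, applied on the projection of $\overline E$ with all prescribed first derivatives equal to zero.

\begin{theorem}[\cite{Stein}, Chapter VI, Theorem 4]\label{whit}
Let $E\subset\R^d\times\R^\ell$ be bounded, and suppose that $\|x''-y''\|\le C\|x'-y'\|^{1+\beta}$ for all $x,y\in E$. Then $E$ lies on the graph of a $C^{1,\beta}$ map $\R^d\to\R^\ell$.
\end{theorem}

The regularity of our series will come from a standard estimate.

\begin{lemma}\label{lac}
Let $0<\rho,\gamma<1$, and let $g_k\in C^2(X)$, $k\ge0$, satisfy
\[
|g_k|\le C\rho^{k(1+\gamma)},\qquad\|\nabla g_k\|\le C\rho^{k\gamma},\qquad\|D^2g_k\|\le C\rho^{k(\gamma-1)}.
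\]
Then $g=\sum_kg_k$ is bounded and $C^{1,\gamma}$.
\end{lemma}
\begin{proof}
The series and the series of gradients converge uniformly. If $\|x-y\|=t>0$, then
\[
\|\nabla g(x)-\nabla g(y)\|\le Ct\sum_{\rho^k>t}\rho^{k(\gamma-1)}+2C\sum_{\rho^k\le t}\rho^{k\gamma}\le C't^\gamma.\qedhere
\]
\end{proof}

\section{$\Phi_{lsc}$-subdifferentiability outside smooth surfaces}

\subsection{Hilbert spaces}

We first attach to a surface a convex function which is rough at every point of it. Write
\[
\Delta g(x;y):=g(x+y)+g(x-y)-2g(x).
\]
This quantity is nonnegative when $g$ is convex.

\begin{lemma}\label{corner}
Let $(1+\alpha)(1+\beta)>2$ and let $\Gamma$ be a $C^{1,\beta}$ surface. There exist a unit vector $e$ and a convex function $g$ with $0\le g\le 1+\|\cdot\|^2$ such that
\[
\limsup_{t\downarrow0}\frac{\Delta g(x;te)}{t^{1+\alpha}}=+\infty\qquad\forall\ x\in\Gamma.
\]
\end{lemma}
\begin{proof}
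Let $Y$ and $w$ be as in Definition \ref{small}, let $P$ be the orthogonal projection onto $Y$, and fix a unit vector $e\in Y^\perp$. The function $h(x):=\ip{x-w(Px)}e$ vanishes on $\Gamma$ and satisfies $h(x+te)=h(x)+t$. Its gradient is $\beta$-H\"older with some constant $L\ge1$.

For $0<\rho\le1$ put $\kappa:=L\rho^{\beta-1}\ge1$ and
\[
g_\rho(x):=\sup_{z\in X}\Big\{\kappa^{-1}\big|h(z)+\ip{\nabla h(z)}{x-z}\big|+\|x\|^2-\|x-z\|^2\Big\}.
\]
Each function under the supremum is convex in $x$, so $g_\rho$ is convex. We have
\begin{equation}\label{sandwich}
\|x\|^2+\kappa^{-1}|h(x)|\le g_\rho(x)\le\|x\|^2+\kappa^{-1}|h(x)|+\rho^2.
\end{equation}
The left inequality follows by taking $z=x$. The right one follows from \eqref{taylor}, because $\rho^{1-\beta}t^{1+\beta}-t^2\le\rho^2$ for all $t\ge0$.

Let $t_\rho:=2\kappa\rho^2=2L\rho^{1+\beta}$. For $x\in\Gamma$, \eqref{sandwich} gives
\[
\Delta g_\rho(x;t_\rho e)\ge2\kappa^{-1}t_\rho-2\rho^2=2\rho^2.
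\]
Put $g:=c\sum_{j\ge1}j^{-2}g_{2^{-j}}$. Since $|h|\le C(1+\|\cdot\|^2)$, a small $c>0$ ensures $0\le g\le1+\|\cdot\|^2$. For $\rho=2^{-j}$ and $x\in\Gamma$,
\[
\frac{\Delta g(x;t_\rho e)}{t_\rho^{1+\alpha}}\ge\frac{2c}{(2L)^{1+\alpha}}\;j^{-2}\,2^{j((1+\alpha)(1+\beta)-2)},
\]
and the right-hand side tends to infinity with $j$.
\end{proof}

\begin{proposition}\label{low-inf}
Let $(1+\alpha)(1+\beta)>2$ and $1\le\ell<\dim X$. If $f$ is $\Phi_{lsc}$-convex and is $C^{1,\alpha}$ on an open ball $U$, then $S(f)\cap U$ is not $(\ell,\beta)$-small.
\end{proposition}
\begin{proof}
Let $\Gamma_1,\Gamma_2,\dots$ be $C^{1,\beta}$ surfaces, and take $g_i,e_i$ for $\Gamma_i$ from Lemma \ref{corner}. The function $g:=\sum_i2^{-i}g_i$ is convex and locally bounded, hence continuous. By Theorem \ref{dens}, $f-g$ has a proximal subgradient $v$ at some $x\in U$. If $p\in\partial g(x)$, then $v+p$ is a proximal subgradient of $f$ at $x$. Thus $x\in S(f)$ by Proposition \ref{glob}.

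For every $i$ and all small $t>0$, the proximal inequality for $f-g$ and \eqref{taylor} give
\[
2^{-i}\Delta g_i(x;te_i)\le\Delta g(x;te_i)\le\Delta f(x;te_i)+Ct^2\le C't^{1+\alpha}.
\]
By Lemma \ref{corner}, $x$ lies on none of the surfaces $\Gamma_i$.
\end{proof}

\subsection{Finite dimensional spaces}

In $\R^n$ the condition $\alpha>\tau$ can be weakened to $\alpha>d\tau/n$. We add to the given function many different convex functions which nearly coincide on $\Gamma$. No such addition decreases the measure of the gradient image of the contact set on $\Gamma$, while the resulting images turn out to be pairwise disjoint.

\begin{lemma}\label{null}
Let $1\le d<n$ and $n\alpha>d\tau$. Let $B'\subset B\subset\R^n$ be concentric closed balls of radii $R$ and $2R$, and let $F$ be $C^{1,\alpha}$ on a neighbourhood of $B$. Put
\[
K:=\{x\in B'\ :\ F(z)\ge F(x)+\ip{\nabla F(x)}{z-x}\ \ \forall\ z\in B\}.
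\]
Then $\Leb(\nabla F(K\cap\Gamma))=0$ for every $C^{1,\beta}$ surface $\Gamma$ of dimension $d$.
\end{lemma}
\begin{proof}
Put $\ell:=n-d$. After a rotation, $\Gamma=\{x:x''=w(x')\}$. The set $E:=K\cap\Gamma$ is compact, and we may assume that it is nonempty. Since $B$ is bounded, we may decrease $\alpha$ so that $d\tau/n<\alpha<\tau$. Then $\nu:=\tau/\alpha-1$ satisfies $0<d\nu<\ell$. Fix an integer $b\ge2$ such that
\begin{equation}\label{base}
(2b)^{d\nu}<b^\ell .
\end{equation}

\emph{Step 1. There is $c_0>0$ such that}
\begin{equation}\label{coco}
\ip{\nabla F(x)-\nabla F(y)}{x-y}\ge c_0\|\nabla F(x)-\nabla F(y)\|^{1+1/\alpha}\qquad\forall\ x,y\in K.
\end{equation}
Let $L>0$ be an $\alpha$-H\"older constant of $\nabla F$ on $B$. Put $p=\nabla F(x)$ and $q=\nabla F(y)$, and assume $p\ne q$. As $\|p-q\|\le2LR^\alpha$, the number $\sigma:=(\|p-q\|/(2L))^{1/\alpha}$ is at most $R$. Hence $z:=y+\sigma(p-q)/\|p-q\|$ lies in $B$, and
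\[
F(x)+\ip p{z-x}\le F(z)\le F(y)+\ip q{z-y}+L\sigma^{1+\alpha}.
\]
Adding $F(y)+\ip q{x-y}\le F(x)$, we obtain $\ip{p-q}{z-x}\le L\sigma^{1+\alpha}$. Therefore
\[
\ip{p-q}{x-y}\ge\sigma\|p-q\|-L\sigma^{1+\alpha}=\tfrac12\sigma\|p-q\|,
\]
which is \eqref{coco}.

\emph{Step 2. A family of convex functions.}
Choose $\varepsilon>0$ with $8b\ell\varepsilon<c_0$, and put $h_j:=(2b)^{-j}$ for $j\ge1$. The constants $C$ below may depend on all the data fixed so far, but not on $j$, $k$ or $t$.

Convolution with an even mollifier of radius $\rho$ changes $w$ by $O(\rho^{1+\beta})$ and $Dw$ by $O(\rho^\beta)$, and produces a second derivative of size $O(\rho^{\beta-1})$. Taking $\rho^{1+\beta}$ to be a small fixed multiple of $h_j^{1/\alpha}$, we get smooth maps $w_j$ such that, on $\R^d$,
\begin{equation}\label{moll}
\|w_j-w\|\le\varepsilon h_j^{1/\alpha},\qquad\|Dw_j-Dw\|\le C,\qquad\|D^2w_j\|\le Ch_j^{-\tau/\alpha}.
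\end{equation}
Let $\mathcal D:=\{0,2,\dots,2b-2\}^\ell$. For $k\ge1$ and $t=(t_1,\dots,t_k)\in\mathcal D^k$ define
\[
g_t(x):=m_k\|x'\|^2+\sum_{j=1}^kh_j\ip{t_j}{x''-w_j(x')}.
\]
The Hessian of the sum involves only the variables $x'$, and its norm is at most $C\sum_{j\le k}h_j^{-\nu}\le Ch_k^{-\nu}$. So all $g_t$ are convex if $m_k:=C_1h_k^{-\nu}$ with a large constant $C_1\ge1$. Consider the compact sets
\[
E_t:=(\nabla F+\nabla g_t)(E),\qquad t\in\mathcal D^k.
\]
The first $d$ coordinates of a point of $E_t$ are bounded by $Cm_k$, and the last $\ell$ coordinates are bounded by $C$. Hence
\begin{equation}\label{box}
\Leb\Big(\bigcup_{t\in\mathcal D^k}E_t\Big)\le Cm_k^d\le C(2b)^{kd\nu}.
\end{equation}
The convex function $u(z):=\max_{x\in K}\{F(x)+\ip{\nabla F(x)}{z-x}\}$ satisfies $u\le F$ on $B$ and $u=F$ on $K$. Thus $\partial u(x)=\{\nabla F(x)\}$ for $x\in K$, and Proposition \ref{mono} gives
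\begin{equation}\label{each}
\Leb(E_t)=\mu_{u+g_t}(E)\ge\mu_u(E)=\Leb(\nabla F(E)).
\end{equation}

\emph{Step 3. The sets $E_t$, $t\in\mathcal D^k$, are pairwise disjoint.}
Let $t\ne\tilde t$, and let $i$ be the first index with $t_i\ne\tilde t_i$. Suppose that
\[
\nabla F(x)+\nabla g_t(x)=\nabla F(y)+\nabla g_{\tilde t}(y)\qquad\text{for some }x,y\in E.
\]
The last $\ell$ coordinates of $\nabla F(x)-\nabla F(y)$ form the vector $\sum_jh_j(\tilde t_j-t_j)$. Using a coordinate in which $t_i$ and $\tilde t_i$ differ, we find
\begin{equation}\label{gap}
\|\nabla F(x)-\nabla F(y)\|\ge2h_i-(2b-2)\sum_{j>i}h_j\ge h_i.
\end{equation}
On $\Gamma$, the first estimate in \eqref{moll} gives
\[
|g_t-g_{\tilde t}|\le2b\ell\varepsilon\sum_{j\ge i}h_j^{1+1/\alpha}\le4b\ell\varepsilon h_i^{1+1/\alpha}.
\]
Since $g_t$ and $g_{\tilde t}$ are convex, it follows that
\begin{align*}
\ip{\nabla F(x)-\nabla F(y)}{x-y}&=\ip{\nabla g_{\tilde t}(y)}{x-y}+\ip{\nabla g_t(x)}{y-x}\\
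&\le g_{\tilde t}(x)-g_{\tilde t}(y)+g_t(y)-g_t(x)\\
&\le8b\ell\varepsilon h_i^{1+1/\alpha}<c_0h_i^{1+1/\alpha}.
\end{align*}
This contradicts \eqref{coco} and \eqref{gap}.

There are $b^{k\ell}$ sets $E_t$. Step 3, \eqref{box} and \eqref{each} therefore yield
\[
b^{k\ell}\,\Leb(\nabla F(E))\le C(2b)^{kd\nu}.
\]
Letting $k\to\infty$ and using \eqref{base}, we conclude that $\Leb(\nabla F(E))=0$.
\end{proof}

\begin{proposition}\label{low-fin}
Let $1\le d<n$ and $n\alpha>d\tau$. If $f$ is $\Phi_{lsc}$-convex on $\R^n$ and is $C^{1,\alpha}$ on an open ball $U$, then $S(f)\cap U$ is not $(n-d,\beta)$-small.
\end{proposition}
\begin{proof}
Take closed balls $B'\subset B\subset U$ with centre $x_0$ and radii $R$, $2R$. Let $F:=f+a\|\cdot-x_0\|^2$, and let $K$ be as in Lemma \ref{null}. If $a$ is large, then for each $p$ with $\|p\|\le1$ the minimum of $F-\ip p\cdot$ over $B$ is attained in $B'$. So $\nabla F(K)$ contains the unit ball, and by Lemma \ref{null} the set $K$ is not $(n-d,\beta)$-small. Moreover, $f$ has a proximal subgradient at each point of $K$. Hence $K\subset S(f)\cap U$ by Proposition \ref{glob}.
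\end{proof}

\section{Functions with a small set of $\Phi_{lsc}$-subdifferentiability}

\subsection{Infinite dimensional spaces}

In the first example, the existence of a $\Phi_{lsc}$-subgradient forces infinitely many coordinates to record one distinguished coordinate, each at its own scale. That coordinate can then be recovered from the others by an explicit series.

\begin{proposition}\label{ex-inf}
Let $\dim X=\infty$, $\ell\ge1$ and $(1+\alpha)(1+\beta)\le2$. There is a bounded $C^{1,\alpha}$ function $f:X\to\R$ such that $S(f)$ is $(\ell,\beta)$-small.
\end{proposition}
\begin{proof}
Assume first that $\ell=1$. For $m\ge1$ let $k_m:=\lceil2m/(1-\alpha)\rceil$. Choose an orthonormal system consisting of a vector $e$ and vectors $e_{m,k}$, where $m\ge1$ and $k\ge k_m$. Define the linear functionals
\[
y_{m,k}(x):=2^{m+k(1+\alpha)/2}\ip x{e_{m,k}},\qquad\theta_{m,k}(x):=y_{m,k}(x)-2^k\ip xe,
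\]
and put
\begin{equation}\label{finf}
f(x):=\sum_{m\ge1}\ \sum_{k\ge k_m}2^{-m-k(1+\alpha)}\big(1-\cos\theta_{m,k}(x)\big).
\end{equation}
The choice of $k_m$ gives $\|\theta_{m,k}\|\le2^{k+1}$. Grouping the terms with the same $k$ and applying Lemma \ref{lac} with $\rho=1/2$, we see that $f$ is bounded and $C^{1,\alpha}$.

Let $\eta$ be a smooth $2\pi$-periodic function with $\eta(t)=t$ on $[-1,1]$. On $Y:=e^\perp$ define
\[
w_m:=2^{-k_m}y_{m,k_m}-\sum_{k\ge k_m}2^{-k-1}\eta(2y_{m,k}-y_{m,k+1}).
\]
With $\rho:=2^{-(1+\alpha)/2}$ we have $\|2y_{m,k}-y_{m,k+1}\|\le C_m\rho^{-k}$. The assumption on the exponents gives $2^{-k}\le\rho^{k(1+\beta)}$. By Lemma \ref{lac}, $w_m$ is $C^{1,\beta}$. Let $P$ be the orthogonal projection onto $Y$. We claim that
\begin{equation}\label{cover}
S(f)\subset\bigcup_{m\ge1}\ \bigcup_{j\in\Z}\big\{x\ :\ \ip xe=w_m(Px)-2\pi j\,2^{-k_m}\big\}.
\end{equation}

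Let $(a,v)\in\partial_{lsc}f(x)$. Fix $m$ with $\pi^2a2^{-m}\le1-\cos(1/3)$, and let $k\ge k_m$. Along the line $x+\R e_{m,k}$ only one term of \eqref{finf} varies. Parametrize this line by $\theta=\theta_{m,k}$, and divide $f+a\|\cdot\|^2-\ip v\cdot$ by $2^{-m-k(1+\alpha)}$. We find that $\theta^*:=\theta_{m,k}(x)$ is a global minimizer of a function of the form
\[
\theta\longmapsto1-\cos\theta+a2^{-m}\theta^2+c\,\theta .
\]
Write $\theta^*$ as a convex combination, with weights $t$ and $1-t$, of two consecutive multiples of $2\pi$. The value at $\theta^*$ does not exceed the same combination of the values at these two points. Consequently,
\[
1-\cos\theta^*\le a2^{-m}\,t(1-t)\,4\pi^2\le1-\cos(1/3).
\]
Thus $\theta_{m,k}(x)=2\pi j_k+\varepsilon_k$ with $j_k\in\Z$ and $|\varepsilon_k|\le1/3$, for every $k\ge k_m$.

Since $2y_{m,k}-y_{m,k+1}=2\theta_{m,k}-\theta_{m,k+1}$, we get
\[
\eta\big(2y_{m,k}(x)-y_{m,k+1}(x)\big)=2\varepsilon_k-\varepsilon_{k+1}.
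\]
The series defining $w_m(Px)$ therefore telescopes, and
\[
w_m(Px)=2^{-k_m}\big(y_{m,k_m}(x)-\varepsilon_{k_m}\big)=\ip xe+2\pi j_{k_m}2^{-k_m}.
\]
This proves \eqref{cover} and settles the case $\ell=1$.

For general $\ell$, write $X$ as an orthogonal sum of closed infinite dimensional subspaces $X_1,\dots,X_\ell$. Take the function $f_i$ just constructed on $X_i$, and put $f(x_1,\dots,x_\ell):=\sum_if_i(x_i)$. Then $S(f)\subset S(f_1)\times\dots\times S(f_\ell)$, and a product of $\ell$ surfaces of codimension one is a surface of codimension $\ell$.
\end{proof}

\subsection{Finite dimensional spaces}

In $\R^n$ the same $d$ coordinates have to serve at every scale. We use narrow quadratic wells, placed on a staggered grid and repeated under an anisotropic dilation.

\begin{proposition}\label{ex-fin}
Let $1\le d<n$ and $n\alpha<d\tau$. There is a bounded $C^{1,\alpha}$ function $f:\R^n\to\R$ such that $S(f)$ is $(n-d,\beta)$-small.
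\end{proposition}
\begin{proof}
\emph{Step 1. The parameters and the grid.}
Put $\ell:=n-d$. For a large integer $M$ let
\[
s:=M^{-1/\alpha},\qquad r:=s^{1/(1+\beta)},\qquad\lambda:=s^{1+\alpha}=\frac sM,\qquad\varepsilon:=\frac{r^2}\lambda=M^{1-\tau/\alpha},
\]
\[
J:=320nM,\qquad N:=\lceil J^{\ell/d}\rceil,\qquad\delta:=\frac1{nN}.
\]
The assumption $n\alpha<d\tau$ means that $\tau/\alpha-1>\ell/d$. Hence $\varepsilon/\delta\to0$ as $M\to\infty$, and we can fix $M$ so that
\begin{equation}\label{par}
r\le\tfrac12,\qquad\lambda\le\tfrac13,\qquad\sqrt{86\varepsilon}<\tfrac1{2n},\qquad320\varepsilon\le\delta.
\end{equation}
In particular $\varepsilon\le1/2$. As $N^d\ge J^\ell$, there is a map
\[
\omega:\Z^\ell\to\{0,\tfrac1N,\dots,\tfrac{N-1}N\}^d
\]
such that $\omega(j)=\omega(\tilde\jmath)$ if and only if $j-\tilde\jmath\in J\Z^\ell$. Let
\[
Z:=\big\{\tfrac1n(i+\omega(j),\,j)\ :\ i\in\Z^d,\ j\in\Z^\ell\big\}.
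\]
Every point of $\R^n$ is within distance $1$ of $Z$, and distinct points of $Z$ are at least $1/n$ apart. Moreover,
\begin{equation}\label{stag}
\xi,\tilde\xi\in Z,\quad\xi\ne\tilde\xi,\quad\|\xi''-\tilde\xi''\|<320M\quad\Longrightarrow\quad\|\xi'-\tilde\xi'\|\ge\delta.
\end{equation}
Indeed, the corresponding indices satisfy $\|j-\tilde\jmath\|<J$. So either $j=\tilde\jmath$ and $i\ne\tilde\imath$, or $\omega(j)\ne\omega(\tilde\jmath)$.

\emph{Step 2. The function.}
Define
\[
Tx:=\Big(\frac{x'}r,\frac{x''}s\Big),\qquad Gx:=\lambda T^2x=\Big(\frac{x'}\varepsilon,\frac{x''}{sM}\Big),\qquad Q(x):=\tfrac12\ip{Gx}x=\tfrac\lambda2\|Tx\|^2.
\]
Since $s<r$, we have $\|T\|=1/s$, $\|T^{-1}\|=r$ and $Q(x)\ge\|x\|^2/(2\varepsilon)$. By \eqref{par}, the ellipsoids $\{z:Q(z-\xi)\le43\}$, $\xi\in Z$, are pairwise disjoint.

Let $\chi$ be a smooth, concave, nondecreasing function on $[0,\infty)$ with $\chi(t)=t$ on $[0,41]$, which is constant on $[42,\infty)$. Put
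\[
\psi(z):=\chi\Big(\min_{\xi\in Z}Q(z-\xi)\Big),\qquad f(x):=\sum_{k\ge0}\lambda^k\psi(T^kx).
\]
The function $\psi$ is smooth and bounded, with bounded first and second derivatives. As $0\le\chi'\le1$ and $\chi''\le0$,
\begin{equation}\label{psi}
D^2\psi\le G,\qquad0\le\psi(z)\le Q(z-\xi)\qquad\forall\ z\in\R^n,\ \xi\in Z.
\end{equation}
Lemma \ref{lac} with $\rho=s$ shows that $f$ is bounded and $C^{1,\alpha}$.

\emph{Step 3. Every $z\in\R^n$ is within distance $2$ of a point $y$ with $f(y)\le1$.}
Choose $\zeta_k\in Z$ successively so that $\|\zeta_0-z\|\le1$ and $\|\zeta_{k+1}-T\zeta_k\|\le1$. The limit $y:=\lim_kT^{-k}\zeta_k$ exists, and
\[
\|T(T^ky-\zeta_k)\|=\Big\|\sum_{j\ge0}T^{-j}(\zeta_{k+j+1}-T\zeta_{k+j})\Big\|\le\sum_{j\ge0}r^j\le2 .
\]
Thus $\|y-z\|\le2r+1\le2$. By \eqref{psi}, $\psi(T^ky)\le2\lambda$ for all $k$, so $f(y)\le2\lambda/(1-\lambda)\le1$.

\emph{Step 4. If $x\in S(f)$, then for all large $k$ there is $\xi_k\in Z$ such that}
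\begin{equation}\label{trap}
\|r^{-k}x'-\xi_k'\|\le80\varepsilon,\qquad\|s^{-k}x''-\xi_k''\|\le80sM.
\end{equation}
Let $(a,v)\in\partial_{lsc}f(x)$. Define smooth functions $F_k$ by
\begin{equation}\label{rec}
F_0(z):=a\|z\|^2-\ip vz,\qquad\lambda F_{k+1}(Tz)=F_k(z)+\psi(z).
\end{equation}
Since $f(z)=\psi(z)+\lambda f(Tz)$, we have $\lambda(F_{k+1}+f)(Tz)=(F_k+f)(z)$. Therefore $z_k:=T^kx$ is a global minimizer of $F_k+f$ for every $k$.

If $D^2F_k\le mI$ everywhere, with $m\ge0$, then \eqref{psi} and \eqref{rec} give
\[
D^2F_{k+1}\le\lambda^{-1}T^{-1}(mI+G)T^{-1}\le(\varepsilon m+1)I.
\]
Because $\varepsilon\le1/2$, there is $k_0$ such that $D^2F_k\le3I$ everywhere for all $k\ge k_0$.

Fix $k\ge k_0$. Put $p_k:=\nabla F_k(z_k)$ and take a unit vector $e$ with $\ip{p_k}e=\|p_k\|$. By Step 3 there is a point $y$ within distance $2$ of $z_k-3e$ such that $f(y)\le1$. Then $\|y-z_k\|\le5$ and $\ip{p_k}{y-z_k}\le-\|p_k\|$. Minimality of $z_k$ gives
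\[
f(z_k)\le f(y)+F_k(y)-F_k(z_k)\le1-\|p_k\|+\tfrac32\cdot25 .
\]
Hence $\|p_k\|\le40$ and $\psi(z_k)\le f(z_k)\le40$ for all $k\ge k_0$. The second bound means that $Q(z_k-\xi_k)\le40$ for some $\xi_k\in Z$, and then $\nabla\psi(z_k)=G(z_k-\xi_k)$. Differentiating \eqref{rec} at $z_k$, we obtain
\[
G(z_k-\xi_k)=\lambda Tp_{k+1}-p_k.
\]
As $\|\lambda T\|=1/M\le1$, this vector has norm at most $80$, which proves \eqref{trap}.

\emph{Step 5. The surfaces.}
For $k_0\ge0$ and $\xi\in Z$, let $E(k_0,\xi)$ be the set of points $x$ which satisfy \eqref{trap} for all $k\ge k_0$, for some sequence $(\xi_k)$ in $Z$ with $\xi_{k_0}=\xi$. These countably many bounded sets cover $S(f)$.

Let $x\ne\tilde x$ belong to $E(k_0,\xi)$, with sequences $(\xi_k)$ and $(\tilde\xi_k)$. The sequences are different, because $\|T^k(x-\tilde x)\|\to\infty$. Let $k>k_0$ be the first index with $\xi_k\ne\tilde\xi_k$. From \eqref{trap} at the index $k-1$ we get
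\begin{equation}\label{vert}
\|x''-\tilde x''\|\le160Ms^k.
\end{equation}
From this and \eqref{trap} at the index $k$,
\[
\|\xi_k''-\tilde\xi_k''\|\le160M+160sM<320M.
\]
Now \eqref{stag}, \eqref{trap} and \eqref{par} give
\begin{equation}\label{hor}
\|x'-\tilde x'\|\ge(\delta-160\varepsilon)r^k\ge\tfrac12\delta r^k.
\end{equation}
Since $s=r^{1+\beta}$, inequalities \eqref{vert} and \eqref{hor} imply
\[
\|x''-\tilde x''\|\le160M(2/\delta)^{1+\beta}\|x'-\tilde x'\|^{1+\beta}.
\]
By Theorem \ref{whit}, $E(k_0,\xi)$ lies on a $C^{1,\beta}$ surface of dimension $d$.
\end{proof}

\section{Threshold theorems}

We now put the lower bounds and the examples together. In infinite dimensions they cover every pair of exponents, including the critical ones.

\begin{theorem}\label{main-inf}
Let $X$ be an infinite dimensional real Hilbert space, let $\ell\ge1$ be an integer, and let $0<\alpha,\beta<1$. Then (i), (ii) and (iii) are equivalent.
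\begin{description}
\item[(i)] $(1+\alpha)(1+\beta)\le2$.
\item[(ii)] There is a bounded $C^{1,\alpha}$ function $f:X\to\R$ for which $S(f)$ is $(\ell,\beta)$-small.
\item[(iii)] There are an open ball $U$ and a $\Phi_{lsc}$-convex function $f$, of class $C^{1,\alpha}$ on $U$, for which $S(f)\cap U$ is $(\ell,\beta)$-small.
\end{description}
\end{theorem}
\begin{proof}
Proposition \ref{ex-inf} gives (i)$\Rightarrow$(ii). Bounded continuous functions are $\Phi_{lsc}$-convex, so (ii)$\Rightarrow$(iii). Proposition \ref{low-inf} gives (iii)$\Rightarrow$(i).
\end{proof}

\begin{theorem}\label{main-fin}
Let $1\le d<n$, $0<\alpha,\beta<1$ and $\alpha^*:=\frac dn\cdot\frac{1-\beta}{1+\beta}$.
\begin{description}
\item[(i)] If $\alpha>\alpha^*$ and a $\Phi_{lsc}$-convex function $f$ on $\R^n$ is $C^{1,\alpha}$ on an open ball $U$, then $S(f)\cap U$ cannot be covered by countably many $d$-dimensional $C^{1,\beta}$ surfaces.
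\item[(ii)] If $\alpha<\alpha^*$, there is a bounded $C^{1,\alpha}$ function $f$ on $\R^n$ such that $S(f)$ is covered by countably many $d$-dimensional $C^{1,\beta}$ surfaces.
\end{description}
\end{theorem}
\begin{proof}
Part (i) is Proposition \ref{low-fin} and part (ii) is Proposition \ref{ex-fin}.
\end{proof}

The same exponent answers a question about ordinary convex functions.

\begin{theorem}\label{main-ma}
Let $d,n,\alpha,\beta,\alpha^*$ be as in Theorem \ref{main-fin}.
\begin{description}
\item[(i)] If $\alpha>\alpha^*$ and $u:\R^n\to\R$ is convex and locally $C^{1,\alpha}$, then $\mu_u(\Gamma)=0$ for every $d$-dimensional $C^{1,\beta}$ surface $\Gamma$.
\item[(ii)] If $\alpha<\alpha^*$, there are a convex, locally $C^{1,\alpha}$ function $u:\R^n\to\R$ and a $d$-dimensional $C^{1,\beta}$ surface $\Gamma$ such that $\nabla u(\Gamma)$ contains a ball. In particular $\mu_u(\Gamma)>0$.
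\end{description}
\end{theorem}
\begin{proof}
For (i), apply Lemma \ref{null} to $F=u$. Here $K=B'$, and the radius of $B'$ is arbitrary.

For (ii), take $f$ from Proposition \ref{ex-fin} and let $u$ be the convex envelope of $F:=f+\|\cdot\|^2$. Kirchheim and Kristensen \cite{KK} proved that the convex envelope of a locally $C^{1,\alpha}$ function which tends to $+\infty$ at infinity is locally $C^{1,\alpha}$. So $u$ has the required regularity.

For every $p\in\R^n$ the function $F-\ip p\cdot$ attains its minimum at some point $x$. Then $(1,p)\in\partial_{lsc}f(x)$. The affine function $F(x)+\ip p{\cdot-x}$ lies below $u$ and equals $u$ at $x$, so $\nabla u(x)=p$. Hence $\nabla u(S(f))=\R^n$. The set $S(f)$ is covered by countably many compact subsets of $d$-dimensional $C^{1,\beta}$ surfaces. By Baire's theorem, the image of one of them under $\nabla u$ contains a ball.
\end{proof}

\begin{remark}
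If the codimension $n-d$ is fixed and $n\to\infty$, then $\alpha^*$ increases to $\tau$, the critical value in Theorem \ref{main-inf}. The case $\alpha=\alpha^*$ of Theorems \ref{main-fin} and \ref{main-ma} is not settled by our arguments. Both finite dimensional proofs lose a constant factor at every scale, and the strict inequalities are used to absorb this loss in \eqref{base} and \eqref{par}.
\end{remark}

\end{document}
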